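# Beyond pairwise differences: robust cumulant tensors with the independence property

Claude

*Autonomous unpublished manuscript*

**Abstract**

Scatter functionals computed from pairwise differences are diagonal when the components are independent. We extend this independence property to affine equivariant tensors of any order $m$, using bounded kernels of $m$ observations. We also construct a fourth order tensor, with a bounded kernel of six observations, whose diagonal elements vanish exactly for the normal components. Without moment assumptions, it yields a $\sqrt n$-consistent unmixing matrix whenever the independent components are continuous and at most one is normal. Two lower bounds show that $m$ and six are the best possible numbers among bounded kernels that work for all scales of the components. The first bound assumes orthogonal equivariance, dimension at least four and a non-zero influence function at the normal distribution. The second needs none of these conditions. It also shows that six is the smallest sample size for a non-trivial randomised test of univariate normality that is unbiased against all densities.

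*Keywords:* Cumulant, independence property, independent component analysis, robustness, symmetrisation, U-statistic, unbiased test.

## 1 Introduction

In independent component analysis (ICA) one observes a $k$-variate random vector

$$x=As+b, \tag{1}$$

where $A$ is nonsingular and the components of $s$ are independent. The aim is to recover $A^{-1}$ up to the order and scales of its rows, which is possible when at most one component is normal. Many solutions rest on a matrix or tensor that transforms equivariantly and is diagonal for $s$. The second requirement is called the independence property.

Oja et al. [12] solved the problem with two scatter matrices having this property. Sirkiä et al. [13] supplied a robust family of them, the symmetrised M-functionals, which include the shape matrix of Dümbgen [4]. In their basic form these solve

$$C=E\left[w(r)r^{-2}(x_1-x_2)(x_1-x_2)^T\right],\qquad r^2=(x_1-x_2)^TC^{-1}(x_1-x_2), \tag{2}$$

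where $x_1,x_2$ are independent copies of $x$. The differences make the right-hand side diagonal for independent components, whatever the weight $w$ and the diagonal matrix $C$. Dümbgen et al. [6] replaced the pairs by larger groups of observations, again for scatter matrices.

Matrices cannot identify every model (1). If the components are identically distributed, every scatter functional with the independence property is proportional to $I_k$ at $s$. The JADE method of Cardoso and Souloumiac [2] uses the fourth cumulant tensor instead, but it requires moments and fails if two components have zero fourth cumulant. Welling [14] and Anderson et al. [1] damped the observations with a Gaussian weight, which factorises over orthogonal components. Yeredor [16] used derivatives of the logarithm of the characteristic function, and Chen and Bickel [3] studied a characteristic function contrast for general sources. Diagonal tensors with Gaussian weights, and consistent estimators for general sources, are thus already available.

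In this paper we ask how far the device in (2) extends, and how many observations must take the place of the pair. With $m$ observations one obtains tensors of order $m$ with the independence property, for an arbitrary bounded weight. With six observations one obtains a single fourth order tensor that detects every continuous non-normal component.

Our main results are the matching lower bounds. Halmos [9] studied how many observations are needed to estimate a given moment functional without bias. Here the functional is not given: the bounds cover all bounded kernels that have the required property for all scales of the components. For $k\ge4$ and $m\ge3$, an orthogonally equivariant kernel of order $m$ with fewer than $m$ arguments has zero influence function at the standard normal distribution. In any dimension, no kernel with five or fewer arguments has a diagonal element that vanishes exactly for normal components. To our knowledge, neither bound was known.

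Section 2 contains the two constructions and Section 3 the lower bounds. Influence functions, limiting distributions and the application to ICA follow in Section 4, and Section 5 discusses what remains open. All proofs are in the Appendix.

## 2 Definitions and basic properties

A distribution $F$ on $\mathbb R^k$ is called continuous if it gives probability zero to every hyperplane. We write $x_1,x_2,\ldots$ for independent vectors with distribution $F$. A symmetric tensor of order $m$ is identified with a homogeneous polynomial $T(t)$ of degree $m$ in $t\in\mathbb R^k$. It is *diagonal* if $T(t)=\sum_j\tau_jt_j^m$, and the $\tau_j$ are then its diagonal elements.

**Definition 1.** *A tensor functional of order $m$ assigns to $F$ a tensor $T(F;t)$ of order $m$ such that $T(F_{Ax+b};t)=T(F_x;A^Tt)$ for all nonsingular $A$ and all $b$. It has the independence property if it is diagonal at every continuous $F$ with independent components.*

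A scatter functional is a positive definite tensor functional $t^TC(F)t$ of order two. From now on, $C=C(F)$ is any scatter functional with the independence property that is defined at all continuous distributions. For $N$ observations write

$$r_N^2=\sum_{1\le a<b\le N}(x_a-x_b)^TC^{-1}(x_a-x_b).$$

For $m\ge2$ and $\omega=e^{2\pi i/m}$, let

$$K_m(u_1,\ldots,u_m)=\frac1{m\cdot m!}\sum_{\pi}\Big(\sum_{a=1}^m\omega^au_{\pi(a)}\Big)^m,$$

where $\pi$ runs over all permutations. This polynomial is real, symmetric and translation invariant. By a formula of Good [8], it is Fisher's unbiased estimator of the $m$th cumulant.

**Definition 2.** *For a bounded measurable weight $w$, the symmetrised cumulant tensor of order $m$ is*

$$T_m(F;t)=E\left[w(r_m)\,r_m^{-m}K_m(t^Tx_1,\ldots,t^Tx_m)\right]. \tag{3}$$

For fixed $C$ and $t$ the integrand is bounded, so no moments are needed. As $K_2(u_1,u_2)=(u_1-u_2)^2/2$, the case $m=2$ is half the right-hand side of (2).

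**Theorem 1.** *$T_m$ is a tensor functional with the independence property. If $m\ge3$ and the components of a continuous $F$ are independent, the diagonal element of every normal component is zero.*

As with ordinary cumulants, a non-normal component may also have a zero element. The next tensor does not have this defect. With $\bar x=(x_1+x_2+x_3)/3$, write

$$q(x_1,x_2,x_3;t)=\sum_{a=1}^3\{t^T(x_a-\bar x)\}^2(x_a-\bar x).$$

**Definition 3.** *The six-point tensor is*

$$T_*(F;t)=E\left[r_6^{-6}\,q(x_1,x_2,x_3;t)^TC^{-1}q(x_4,x_5,x_6;t)\right]. \tag{4}$$

The integrand is again bounded. Like the one defining Dümbgen's shape matrix, it is homogeneous of degree zero in the observations and contains no tuning constant. We set the integrands in (3) and (4) equal to zero when all their observations coincide.

**Theorem 2.** *$T_*$ is a tensor functional of order four. If $F$ is continuous with independent components, then $T_*(F;t)=\sum_j\tau_jt_j^4$, where $\tau_j=0$ if the $j$th component is normal and $\tau_j>0$ otherwise.*

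Order four is the lowest that can identify every model (1). For identically distributed symmetric components, all tensor functionals of odd order vanish and those of order two are proportional to $\|t\|^2$.

## 3 Lower bounds for the number of observations

We first specify the constructions with which (3) and (4) are compared.

**Definition 4.** *A kernel of order $m$ and degree $N$ is a bounded measurable function $h(x_1,\ldots,x_N;t)$, symmetric in the observations, with values in the tensors of order $m$. It is an independence kernel if*

*(i) $h(Ox_1,\ldots,Ox_N;Ot)=h(x_1,\ldots,x_N;t)$ for all orthogonal $O$, and*

*(ii) its mean is diagonal at every $F$ with independent absolutely continuous components.*

Condition (ii) places no restriction on the scales of the components. This allows a translation invariant kernel to be combined with any of our scatter functionals, through $E[h(C^{-1/2}x_1,\ldots,C^{-1/2}x_N;C^{1/2}t)]$.

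The proofs of the statements on independent components in Theorems 1 and 2 use only that $C$ is diagonal. Hence the integrands in (3) and (4), taken with $C=I_k$ and averaged over the order of their arguments, are independence kernels.

Let $\Phi=N_k(0,I_k)$ and

$$h_1(x;t)=E_\Phi[h(x,x_2,\ldots,x_N;t)].$$

The influence function of the mean of $h$ at $\Phi$ is $N(h_1-E_\Phi h)$.

**Theorem 3.** *Let $m\ge3$.*

*(i) If $k\ge4$, every independence kernel of order $m$ and degree $N<m$ has $h_1=0$ almost everywhere.*

*(ii) If $w\ge0$ is not zero almost everywhere, the kernel in (3), of degree $m$, has a non-constant $h_1$.*

Thus, for $k\ge4$, a tensor of order $m$ that responds at first order to departures from normality needs exactly $m$ observations. Some condition on the dimension is necessary. For $k=2$ and $u=(x_1-x_2)/\|x_1-x_2\|$, the kernel $\|t\|^2\{(t^Tu)^2-\|t\|^2/2\}$ has non-constant $h_1$, and its mean under independence is a multiple of $t_1^4-t_2^4$.

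One might expect the mean of the kernel in (i) to vanish at all distributions with independent components. This is false already for $N=5$ and $m=6$.

**Theorem 4.** *For every $k$ and every $N\ge5$ there is a translation invariant independence kernel of degree $N$ and order $2N-4$ whose mean is non-zero at some $F$ with independent absolutely continuous components.*

We turn to the number six. The obstruction here is univariate.

**Theorem 5.** *Let $N\le5$, let $g:\mathbb R^N\to\mathbb R$ be bounded and measurable, and put $\theta(G)=\int g\,dG^N$ for absolutely continuous distributions $G$ on $\mathbb R$. Suppose that $\theta(G)=0$ for all normal $G$.*

*(i) If $\theta(G)\ge0$ for all $G$, then $\theta(G)=0$ for all $G$.*

*(ii) In any case, $\theta(G)=0$ for some non-normal $G$.*

**Corollary 1.** *Let $k$ and the order be arbitrary. Suppose that, at every $F$ with independent absolutely continuous components, the first diagonal element of the mean of a kernel is zero exactly when the first component is normal. Then the kernel has degree at least six. The kernel in (4) attains this bound.*

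Lehmann [11] used non-negative estimable parameters to construct unbiased tests. Combined with Theorems 2 and 5, his idea gives the following.

**Corollary 2.** *Consider randomised tests of univariate normality, with unknown mean and variance, of level $\alpha\in(0,1)$ and based on $n$ observations. If $n\le5$, every test that is unbiased against all absolutely continuous alternatives has power $\alpha$ against all of them. If $n\ge6$, there is a test with rejection probability $\alpha$ at every normal distribution and greater than $\alpha$ at every other continuous distribution.*

## 4 Influence functions and limiting distributions

Let $T$ be $T_m$ or $T_*$, and let $h(x_1,\ldots,x_N;C)$ be its tensor valued integrand, averaged over the order of the observations. For a random sample $x_1,\ldots,x_n$ and an affine equivariant estimator $\widehat C$ of $C(F)$, define

$$\widehat T=\binom nN^{-1}\sum_{i_1<\cdots<i_N}h(x_{i_1},\ldots,x_{i_N};\widehat C).$$

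We assume that $C$ has a bounded influence function at $F$, with mean zero, and that

$$\widehat C-C(F)=\frac1n\sum_{i=1}^nIF(x_i;C,F)+o_p(n^{-1/2}). \tag{5}$$

The symmetrised M-estimator based on a multivariate $t$ likelihood has the independence property and satisfies these assumptions at every continuous $F$; see [6] and [5, Section 2 and Theorem 2].

**Theorem 6.** *Let $F$ be continuous and let $C$ and $\widehat C$ be as above. For $T_m$, assume that $w$ is twice continuously differentiable on $(0,\infty)$, with $rw'(r)$ and $r^2w''(r)$ bounded. Then $T$ has the bounded influence function*

$$IF(x;T,F)=N\{E[h(x,x_2,\ldots,x_N;C(F))]-T(F)\}+D_F\,IF(x;C,F),$$

*where $D_F$ is the derivative of $C\mapsto E[h(x_1,\ldots,x_N;C)]$ at $C(F)$. The limiting distribution of $\sqrt n(\widehat T-T(F))$ is normal with mean zero and with the covariance of $IF(x_1;T,F)$.*

For ICA we apply the criterion of JADE to $\widehat T_*$. Among the matrices $W$ with $W\widehat CW^T=I_k$, let $\widehat W$ minimise the sum of squares of the off-diagonal coefficients of $t\mapsto\widehat T_*(W^Tt)$.

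**Corollary 3.** *In model (1), let the components of $s$ be continuous, at most one of them normal, and scaled so that $C(F_s)=I_k$. Under the assumptions on $C$ and $\widehat C$ in Theorem 6,*

$$\min_P\|\widehat WA-P\|=O_p(n^{-1/2}),$$

*where $P$ runs over the signed permutation matrices.*

The components may be skew or identically distributed, and they need have neither densities nor moments.

## 5 Final remarks

Pairwise differencing is the second order case of a construction that gives robust diagonal tensors of every order. Its cost is the degree of the kernel. For $k\ge4$, order $m$ with a non-zero influence function at the normal model requires degree $m$. Detection of all non-normal components requires degree six. The complete U-statistic need not be computed: the proof of Corollary 3 applies equally to an average over $\lfloor n/6\rfloor$ disjoint groups.

The lower bounds concern means of single kernels that work for all scales of the components. They do not cover nonlinear functions of several means, or kernels designed for one particular standardisation. We have not settled Theorem 3(i) for $k=3$, nor found the largest order attainable with degree $N$ when the influence function may vanish. The efficiency of $\widehat W$ and the best choice of $w$ are also left open.

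## References

[1] Anderson, J., Goyal, N., Nandi, A. and Rademacher, L. (2015), Heavy-tailed independent component analysis, *Proceedings of the 56th IEEE Symposium on Foundations of Computer Science*, 290–309.

[2] Cardoso, J.-F. and Souloumiac, A. (1993), Blind beamforming for non-Gaussian signals, *IEE Proceedings F*, **140**, 362–370.

[3] Chen, A. and Bickel, P.J. (2005), Consistent independent component analysis and prewhitening, *IEEE Transactions on Signal Processing*, **53**, 3625–3632.

[4] Dümbgen, L. (1998), On Tyler's M-functional of scatter in high dimension, *Annals of the Institute of Statistical Mathematics*, **50**, 471–491.

[5] Dümbgen, L. and Nordhausen, K. (2022), Approximating symmetrized estimators of scatter via balanced incomplete U-statistics, arXiv:2208.09426.

[6] Dümbgen, L., Pauly, M. and Schweizer, T. (2015), M-functionals of multivariate scatter, *Statistics Surveys*, **9**, 32–105.

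[7] Ghosh, S. (1996), A new graphical tool to detect non-normality, *Journal of the Royal Statistical Society B*, **58**, 691–702.

[8] Good, I.J. (1975), A new formula for cumulants, *Mathematical Proceedings of the Cambridge Philosophical Society*, **78**, 333–337.

[9] Halmos, P.R. (1946), The theory of unbiased estimation, *Annals of Mathematical Statistics*, **17**, 34–43.

[10] Hoeffding, W. (1948), A class of statistics with asymptotically normal distribution, *Annals of Mathematical Statistics*, **19**, 293–325.

[11] Lehmann, E.L. (1951), Consistency and unbiasedness of certain nonparametric tests, *Annals of Mathematical Statistics*, **22**, 165–179.

[12] Oja, H., Sirkiä, S. and Eriksson, J. (2006), Scatter matrices and independent component analysis, *Austrian Journal of Statistics*, **35**, 175–189.

[13] Sirkiä, S., Taskinen, S. and Oja, H. (2007), Symmetrised M-estimators of multivariate scatter, *Journal of Multivariate Analysis*, **98**, 1611–1629.

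[14] Welling, M. (2005), Robust higher order statistics, *Proceedings of the Tenth International Workshop on Artificial Intelligence and Statistics*, 405–412.

[15] Weyl, H. (1939), *The Classical Groups*, Princeton University Press, Princeton.

[16] Yeredor, A. (2000), Blind source separation via the second characteristic function, *Signal Processing*, **80**, 897–902.

## Appendix: Proofs of the results

We write $X$ for the $k\times N$ matrix with columns $x_1,\ldots,x_N$, and $He_l$ for the monic Hermite polynomials orthogonal under the standard normal density $\phi$.

**Proof of Theorem 1.** Equivariance follows because $r_m$ is affine invariant and $K_m$ is translation invariant. By exchangeability,

$$T_m(F;t)=m^{-1}E\left[w(r_m)r_m^{-m}(t^Tz)^m\right],\qquad z=\sum_{a=1}^m\omega^ax_a.$$

Let the components be independent, so that $C$ is diagonal. A cyclic shift of the $j$th row of $X$ preserves both $r_m$ and the distribution of $X$. It multiplies $z_j$ by $\omega$ and leaves the other coordinates of $z$ unchanged. The coefficient of a monomial containing $t_j$ to the power $l$ is therefore equal to $\omega^l$ times itself. It is zero for $0<l<m$, so the tensor is diagonal.

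For $m\ge3$, the real and imaginary parts of $(\omega,\ldots,\omega^m)$ have equal length and are orthogonal to each other and to $(1,\ldots,1)$. If the $j$th component is normal, any rotation of the $j$th row in the plane of these two vectors preserves $r_m$ and the distribution of $X$. Such rotations multiply $z_j$ by arbitrary complex numbers of modulus one. Hence the coefficient of $t_j^m$ is zero. ∎

**Proof of Theorem 2.** We have $q(Ax_1+b,Ax_2+b,Ax_3+b;t)=Aq(x_1,x_2,x_3;A^Tt)$, which gives equivariance. For independent components we may thus take $C=I_k$.

We express (4) through the Gaussian damping of [1, 14]. If $\tilde x$ is the mean of the six observations, then $\sum_a\|x_a-c\|^2=r_6^2/6+6\|\tilde x-c\|^2$. Integrating first over $c\in\mathbb R^k$ and then over $\lambda$ gives

$$r_6^{-6}=\beta_k\int_0^\infty\!\!\int\lambda^{2+k/2}\prod_{a=1}^6e^{-\lambda\|x_a-c\|^2}\,dc\,d\lambda \tag{6}$$

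for a constant $\beta_k>0$.

Let $M(\lambda,c)=E[e^{-\lambda\|x_1-c\|^2}]$, and let $F_{\lambda,c}$ have density $e^{-\lambda\|x-c\|^2}/M(\lambda,c)$ with respect to $F$. It has all moments and independent components. Denote their third cumulants by $\gamma_j(\lambda,c)$. Since $x_1-\bar x=(2x_1-x_2-x_3)/3$ and $3(8-1-1)/27=2/3$, the mean of $q$ under $F_{\lambda,c}$ has coordinates $\frac23\gamma_jt_j^2$.

Insert (6) in (4). Fubini's theorem applies because the integrand in (4) is bounded. The two triples factorise, and we obtain $T_*(F;t)=\sum_j\tau_jt_j^4$ with

$$\tau_j=\frac49\beta_k\int_0^\infty\!\!\int\lambda^{2+k/2}M(\lambda,c)^6\gamma_j(\lambda,c)^2\,dc\,d\lambda.$$

As $\gamma_j$ is continuous, $\tau_j=0$ if and only if $\gamma_j$ vanishes identically.

A normal component stays normal under $F_{\lambda,c}$, so its $\gamma_j$ is zero. For the converse we use the third derivative criterion that underlies [7]. Let $y$ be the $j$th component and $L(v)=\log E[e^{vy-y^2}]$. Then $\gamma_j(1,c)=L'''(2c_j)$. If this vanishes, $L$ is quadratic, and the measure $e^{-y^2}dF_j(y)$ is proportional to a normal distribution. That distribution is nondegenerate because $F_j$ is continuous. Hence $F_j$ has a density with quadratic logarithm and is normal. ∎

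For Theorems 3 and 4 we need the following lemma. Let $\mathcal G$ be the group of the $(N!)^k$ maps that permute each row of a $k\times N$ matrix separately, and let $Z$ be a $k\times N$ matrix of independent standard normal variables.

**Lemma 1.** *Let $g$ be bounded and measurable, with $E[g(X)]=0$ at every $F$ with independent absolutely continuous components. Then $\sum_{\pi\in\mathcal G}E[g(\pi Y+Z)]=0$ for every matrix $Y$, and $\sum_{\pi\in\mathcal G}g(\pi X)=0$ for almost every $X$.*

**Proof of Lemma 1.** Give the $j$th component the distribution $\sum_ap_{ja}N(Y_{ja},1)$. Then $E[g(X)]$ is a polynomial in the $p_{ja}$, homogeneous of degree $N$ in each row. It vanishes when the rows are probability vectors, and hence identically. The coefficient of $\prod_{j,a}p_{ja}$ is the first sum in the lemma. As $\pi Z$ and $Z$ have the same distribution, that sum is the Gaussian convolution of the second. Gaussian convolution is injective on bounded functions, up to null sets. ∎

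**Proof of Theorem 3.** (i) The function $E[h(Y+Z;t)]$ is entire in $Y$. Let $P(Y;t)$ be one of the homogeneous parts of its Taylor series in $Y$. It suffices to show that $P(Y;t)=0$ when only the first column of $Y$ is non-zero, for then the Gaussian convolution of $h_1$ vanishes.

The polynomial $P$ is symmetric in the columns of $Y$ and satisfies $P(OY;Ot)=P(Y;t)$. By Lemma 1, applied to the off-diagonal coefficients of $h$, the tensor $\sum_{\pi\in\mathcal G}P(\pi Y;t)$ is diagonal. Every orthogonally invariant polynomial in several vectors is a polynomial in their inner products [15]. Thus

$$P(Y;t)=\Psi(Y^Tt,\,Y^TY,\,t^Tt)$$

for a polynomial $\Psi$, in which we keep only the terms of degree $m$ in $t$.

Let $a=(1,0,\ldots,0)^T$ and $b$ be vectors in $\mathbb R^N$. Write $Y(a,b)$ for the matrix with first row $a^T$, second row $b^T$ and all other rows zero. By the column symmetry,

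$$S(t)=\sum_{\pi}P(Y(a,\epsilon\pi b);t)$$

is diagonal, where $\pi$ now permutes the coordinates of $b$. It is also invariant under orthogonal transformations of $(t_3,\ldots,t_k)$. A diagonal form of degree $m\ge3$ in at least two variables is orthogonally invariant only if it is zero. Since $k\ge4$, it follows that $S(t)=d_1t_1^m+d_2t_2^m$.

This polynomial identity also holds for complex $t$. Given $t_1$ and $t_2$, choose the other coordinates so that $t^Tt=0$. Then

$$\sum_\pi\Psi\left(t_1a+\epsilon t_2\pi b,\ aa^T+\epsilon^2(\pi b)(\pi b)^T,\ 0\right)=d_1t_1^m+d_2t_2^m. \tag{7}$$

Put $Q(u)=\Psi(u,aa^T,0)$, a form of degree $m$ in $u\in\mathbb R^N$, and let $\partial=(\partial_1,\ldots,\partial_N)^T$ denote differentiation in $u$. For $0<l<m$, take the coefficient of $t_1^{m-l}t_2^l$ in (7), divide by $\epsilon^l$ and let $\epsilon\to0$. This gives

$$\partial_1^{m-l}\sum_\pi\{(\pi b)^T\partial\}^l\,Q=0\qquad\text{for all }b.$$

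For $l\le N$, the coefficient of $b_1\cdots b_l$ in the sum is a positive multiple of $\sigma_l(\partial)$, where $\sigma_l$ is the $l$th elementary symmetric polynomial. As $N<m$, we get $\partial_1^{m-l}\sigma_l(\partial)Q=0$ for all $l=1,\ldots,N$. On the other hand,

$$0=\partial_1^{m-N}\prod_{i=1}^N(\partial_1-\partial_i)=\partial_1^m+\sum_{l=1}^N(-1)^l\partial_1^{m-l}\sigma_l(\partial).$$

Hence $\partial_1^mQ=0$, that is, $Q(a)=0$.

For $\epsilon=0$, equation (7) now gives $d_1=d_2=0$, so $P(Y(a,0);t)=0$. By homogeneity and orthogonal invariance, $P$ vanishes whenever only the first column is non-zero.

(ii) Under $\Phi$, let $X^\circ$ be $X$ with its rows centred. It is standard normal in a subspace of dimension $k(m-1)$, it is independent of the row means, and $r_m^2=m\|X^\circ\|^2$. Since $\sum_a\omega^{2a}=0$, the polynomial $K_m$ of the first row is harmonic on this subspace. It is therefore orthogonal, on every sphere about the origin, to all polynomials of lower degree.

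The conditional mean of $He_m(X_{11})$ given $X^\circ$ is a polynomial of degree $m$. Consequently

$$E\left[w(r_m)r_m^{-m}K_m(X_{11},\ldots,X_{1m})He_m(X_{11})\right]=c\,E[w(r_m)r_m^m],$$

with $c$ independent of $w$. The identity also holds for $w(r)=r^m$, when the left-hand side is $\partial_1^mK_m=(m-1)!$. So $c>0$. For the weights in the theorem, the first diagonal element of $h_1$ thus has positive covariance with $He_m(X_{11})$. ∎

**Proof of Theorem 4.** For $u\in\mathbb R^N$ let

$$V(u)=\prod_{a<b}(u_a-u_b),\qquad V_0(u)=(u_1-u_2)\prod_{3\le a<b}(u_a-u_b),\qquad H_{12}=V_0(\partial)V.$$

The form $H_{12}$ has degree $m=2N-4$ and is invariant under the permutations that preserve $\{1,2\}$. Define $H_{ab}=H_{ba}$ by relabelling the variables.

A symmetric differential operator with constant coefficients and no constant term annihilates $V$, because the result is antisymmetric and of lower degree. It therefore annihilates every $H_{ab}$. In particular $H_{ab}$ is translation invariant, and Taylor's formula gives

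$$\frac1{N!}\sum_\pi H_{ab}(u+\pi v)=H_{ab}(u). \tag{8}$$

With $C=I_k$, define

$$h(X;t)=r_N^{-m-2}\sum_{a<b}\|x_a-x_b\|^2H_{ab}(X^Tt).$$

This kernel is bounded, symmetric, translation invariant and orthogonally equivariant. Write $\|x_a-x_b\|^2$ as a sum over the rows $X_j$ of $X$. In the $j$th term, apply (8) to each of the other rows. The average of $h$ over $\mathcal G$ is then

$$r_N^{-m-2}\sum_jB(X_j)t_j^m,\qquad B(u)=\sum_{a<b}(u_a-u_b)^2H_{ab}(u).$$

For independent components the distribution of $X$ is invariant under $\mathcal G$, so $h$ is an independence kernel. By Lemma 1, it remains to show that $B\ne0$.

The form $J=\sum_{b\ne1}H_{1b}$ is symmetric in $u_2,\ldots,u_N$, so it is a polynomial in $u_1$ and $\sigma_1(u),\ldots,\sigma_N(u)$. The ideal generated by the $\sigma_l$ contains $u_1^N$. As $m\ge N$, it contains $J$. Hence $J(\partial)J=0$, which forces $J=0$. In the same way $\sum_{b\ne2}H_{2b}=0$.

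At $u^\circ=(1,1,0,\ldots,0)$ we thus have

$$B(u^\circ)=\sum_{a\le2<b}H_{ab}(u^\circ)=-2H_{12}(u^\circ).$$

Finally, $V(u^\circ+v)$ equals $V_0(v)$ plus terms of higher degree in $v$. Therefore $H_{12}(u^\circ)=V_0(\partial)V_0>0$. ∎

Theorem 5 rests on an algebraic lemma. Let $L\ge3$, and let real variables $\mu_1,\ldots,\mu_L$ and $\kappa_1,\ldots,\kappa_L$ be related as moments and cumulants,

$$\sum_{l=0}^L\mu_l\frac{v^l}{l!}=\exp\Big(\sum_{l=1}^L\kappa_l\frac{v^l}{l!}\Big)+O(v^{L+1}),\qquad\mu_0=1.$$

This is a polynomial bijection of $\mathbb R^L$ with polynomial inverse, since $\mu_l-\kappa_l$ depends only on $\kappa_1,\ldots,\kappa_{l-1}$. The variables need not come from a probability distribution. By the *degree* of a polynomial we always mean its degree in the $\mu_l$.

**Lemma 2.** *A polynomial of degree at most five that is non-negative on $\mathbb R^L$ and vanishes whenever $\kappa_3=\cdots=\kappa_L=0$ is identically zero.*

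**Proof of Lemma 2.** We use three facts.

(a) Differentiation with respect to $\kappa_j$ does not raise the degree. Indeed, $\partial\mu_l/\partial\kappa_j=\binom lj\mu_{l-j}$ for $l\ge j$, and it is zero for $l<j$.

(b) On polynomials in $\kappa_1,\ldots,\kappa_r$ we have $\partial/\partial\kappa_r=\partial/\partial\mu_r$, so this operator lowers the degree.

(c) A polynomial of degree at most two that does not depend on $\kappa_1$ or $\kappa_2$ is constant. To see this, note that the linear map $y_1^ay_2^b\mapsto\mu_a\mu_b$ is a bijection from the symmetric polynomials $H(y_1,y_2)$, of degree at most $L$ in each variable, to the polynomials of degree at most two. By the formula in (a), $\partial/\partial\kappa_1$ and $\partial/\partial\kappa_2$ correspond to $\partial_1+\partial_2$ and $(\partial_1^2+\partial_2^2)/2$. If both annihilate $H$, then $H$ is an affine function of $y_1-y_2$. Being symmetric, it is constant.

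Suppose that $P\ne0$ satisfies the assumptions. Replace $P$ by its leading coefficient as a polynomial in $\kappa_1$, and replace the result by its leading coefficient in $\kappa_2$. Each step preserves non-negativity, the vanishing condition and, by (a), the bound on the degree. We obtain a non-zero polynomial $P\ge0$ in $\kappa_3,\ldots,\kappa_L$ that vanishes at the origin, and so is not constant. Let $\kappa_r$ be the last variable on which it depends, and let primes denote derivatives in $\kappa_r$.

A non-negative polynomial has even degree, so the degree of $P$ is at most four. By (b), $P''$ has degree at most two, and by (c) it is constant. Thus $P$ is a non-negative function of $\kappa_r$ that is at most quadratic, and its discriminant gives

$$(P')^2\le2P''P.$$

The right-hand side has degree at most four. Hence $P'$ has degree at most two and is constant by (c). Since $P\ge0$, this constant is zero. This contradicts the choice of $r$. ∎

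**Proof of Theorem 5.** (i) We may take $g$ symmetric. Suppose that it is not zero almost everywhere. For $z\sim N_N(0,I_N)$, the function $p(y)=E[g(y+z)]$ has bounded derivatives of all orders. Its Taylor coefficients at zero are

$$c_\nu=\frac1{\nu_1!\cdots\nu_N!}E\Big[g(z)\prod_{a=1}^NHe_{\nu_a}(z_a)\Big].$$

By the completeness of the Hermite polynomials they are not all zero. Let $D$ be the least value of $|\nu|=\sum_a\nu_a$ with $c_\nu\ne0$. Then $D\ge1$, as $\theta(N(0,1))=0$. Put $L=D+2$ and

$$P(\mu)=\sum_{|\nu|=D}c_\nu\,\mu_{\nu_1}\cdots\mu_{\nu_N}.$$

This polynomial has degree at most $N$. It is not zero, because $c_\nu$ is symmetric in $\nu_1,\ldots,\nu_N$. We show that it satisfies the other two assumptions of Lemma 2.

First, for any $\mu\in\mathbb R^L$ and small $\epsilon>0$, let

$$f_\epsilon(y)=\phi(y)\sum_{l=0}^L\epsilon^l\mu_l\frac{He_l(y)}{l!}.$$

This function integrates to one, and

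$$\int g(y_1,\ldots,y_N)\prod_af_\epsilon(y_a)\,dy=\epsilon^DP(\mu)+O(\epsilon^{D+1}).$$

For small $\epsilon$ it is positive on $|y|\le\epsilon^{-1/2}$, so its negative part has integral $o(\epsilon^D)$. Its normalised positive part is thus a probability density within $o(\epsilon^D)$ of $f_\epsilon$ in $L^1$. Since $g$ is bounded and $\theta\ge0$, we conclude that $P(\mu)\ge0$.

Second, let $y_1,\ldots,y_N$ be independent $N(\kappa_1,\kappa_2)$ variables, with $\kappa_2>0$ and moments $\mu_l$. By Taylor's formula,

$$0=\theta\big(N(\epsilon\kappa_1,1+\epsilon^2\kappa_2)\big)=E[p(\epsilon y)]=\epsilon^DP(\mu)+O(\epsilon^{D+1}).$$

So $P$ vanishes when $\kappa_3=\cdots=\kappa_L=0$ and $\kappa_2>0$. Being a polynomial, it does so for all $\kappa_2$.

Lemma 2 now gives $P=0$, a contradiction. Hence $g=0$ almost everywhere.

(ii) If $\theta$ does not take both signs, apply (i) to $\theta$ or $-\theta$. Otherwise choose $G_0$ and $G_1$ with $\theta(G_0)<0<\theta(G_1)$. As $\theta$ is continuous in total variation, both may be taken to have bounded support. Some mixture of them has $\theta=0$, and it is not normal. ∎

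**Proof of Corollary 1.** Let the components other than the first be standard normal, and integrate them out of the first diagonal element of the kernel. The resulting $\theta$ vanishes exactly at the normal distributions, so $N\ge6$ by Theorem 5(ii). The proof of Theorem 2 shows that the kernel in (4) has the stated property. ∎

**Proof of Corollary 2.** Every normal distribution is a limit in total variation of non-normal absolutely continuous ones. An unbiased test $\psi$ therefore has mean $\alpha$ at all normal distributions. For $n\le5$, apply Theorem 5(i) to $g=\psi-\alpha$.

For $n\ge6$, let $h$ be the bounded integrand in (4) with $k=1$ and $C=t=1$. Take $\psi=\alpha+\epsilon h(x_1,\ldots,x_6)$, with $\epsilon>0$ so small that $0\le\psi\le1$. By the proof of Theorem 2, the mean of $h$ is zero at normal distributions and positive at all other continuous ones. ∎

**Proof of Theorem 6.** Unless all the observations coincide, $r_N^2=\operatorname{Tr}(C^{-1}S)$ for a non-zero positive semidefinite matrix $S$. The first two derivatives of $\log r_N$ in $C$ are bounded near $C(F)$, uniformly in $S$. By the assumptions on $w$, the kernel $h$ and its first two derivatives in $C$ are therefore bounded near $C(F)$, uniformly in the observations.

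The formula for the influence function follows by differentiating the $N$-fold integral at $(1-\epsilon)F+\epsilon\Delta_x$, where $\Delta_x$ is the point mass at $x$. Both of its terms are bounded.

Let $U_n(C)$ be the U-statistic with kernel $h(\cdot\,;C)$. Taylor's formula gives

$$\widehat T=U_n(C(F))+U_n'(C(F))(\widehat C-C(F))+O_p(n^{-1}).$$

Here $U_n'(C(F))\to D_F$ in probability. A U-statistic with a bounded kernel differs from its linear projection by $O_p(n^{-1})$ [10]. Together with (5), this gives

$$\widehat T-T(F)=\frac1n\sum_{i=1}^nIF(x_i;T,F)+o_p(n^{-1/2}),$$

and the central limit theorem applies. ∎

**Proof of Corollary 3.** By equivariance we may take $x=s$. By Theorem 2, $T_*(F;t)=\sum_j\tau_jt_j^4$ with at most one $\tau_j$ equal to zero. For orthogonal $U$, let $e(U)$ be the vector of off-diagonal coefficients of $T_*(F;Ut)$.

If $e(U)=0$, all Hessian matrices of $T_*(F;Ut)$ are diagonal. Their span contains $u_ju_j^T$ whenever $\tau_j>0$, where $u_j^T$ is the $j$th row of $U$. At least $k-1$ rows are thus signed coordinate vectors, and $U$ is a signed permutation matrix.

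The derivative of $T_*(F;Ut)$ at $U=I_k$, in a skew-symmetric direction $\Omega$, is

$$4\sum_{j\ne l}\tau_j\Omega_{jl}t_j^3t_l.$$

It is purely off-diagonal and vanishes only for $\Omega=0$. Also $\|e(UP)\|=\|e(U)\|$ for signed permutation matrices $P$. By compactness, there is a $c>0$ such that $\|e(U)\|\ge c\min_P\|U-P\|$ for all orthogonal $U$.

Write $\widehat W=\widehat U^T\widehat C^{-1/2}$. By Theorem 6 and (5), the coefficients of $\widehat T_*(\widehat C^{-1/2}Ut)-T_*(F;Ut)$ are $O_p(n^{-1/2})$, uniformly in $U$. Comparing the criterion at $\widehat U$ with its value at $I_k$ gives $\|e(\widehat U)\|=O_p(n^{-1/2})$. Since $\widehat C^{-1/2}=I_k+O_p(n^{-1/2})$, the result follows. ∎
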